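# Learning Generalized Structural Causal Models of Tame Analytic Systems with Linearly Many Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized structural causal models describe equilibria that depend on initial conditions, but their general construction uses a separate constraint for each of the $2^n$ intervention targets. We show that for a large nonparametric class of systems, a few of these constraints determine the others. We consider fully observed, real-analytic systems that are *tame*: their equilibria depend continuously on the initial conditions and have closed basins. An experiment reveals, for one target, the equilibrium as a function of the intervention values and the initial conditions. We prove that $2n-1$ adaptively chosen experiments determine the outcome of every intervention, apart from a null set of intervention values. For $n\ge3$, at least $2n-2$ are necessary in the worst case. A design that is fixed in advance needs all $2^n-1$ nontrivial targets. Even adaptive designs need exponentially many if analyticity is weakened to smoothness, if bistability is allowed, or if the null set is not excluded.

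## 1 INTRODUCTION

A causal model is useful because it predicts experiments that have not been performed. In a structural causal model (SCM), $n$ mechanisms account for all $2^n$ intervention targets. This economy carries over to a dynamical system that has a unique, globally attracting equilibrium under every intervention [3].

Blom and Mooij [1] showed that SCMs can fail when the equilibrium depends on the initial conditions, already for a single enzyme reaction. They introduced generalized structural causal models (GSCMs), later renamed causal constraints models [2], and proved that these represent the equilibria of dynamical systems. Their general construction records the outcome of each target separately, and the formalism itself does not relate these outcomes to one another (see also [4]). They derived smaller models for particular systems from known constants of motion, and left open how and when GSCMs can be learned from data. If the differential equations are unknown, can anything be predicted about a target that has never been tried?

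The obstacle is that every intervened system may have its own nonlinear constants of motion. These need not be restrictions of the constants of motion of the observed system.

In this work, we prove that $2n-1$ adaptively chosen targets determine the GSCM of any fully observed, tame, analytic system, for almost all intervention values (Theorem 1). The first $n$ experiments locate the fixed points of all intervened systems. After that, an explicit rule predicts equilibria, and the data themselves certify when the rule applies. The main step is to show that each experiment for which the rule does not apply removes one dimension from the possible directions of the vector field. This can happen only $n-1$ times.

We then show that little can be improved. Designs fixed in advance need every nontrivial target (Theorem 2), although random designs of linear size suffice for most targets (Corollary 1). The adaptive bound is optimal up to one experiment (Theorem 3). Theorem 4 gives exponential lower bounds for smooth systems, for bistable systems, and for exceptional intervention values.

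Experiment counts are known for acyclic models [5], linear cyclic models [6], and stationary linear diffusions [7]. The models there have no dependence on initial conditions. The graphical methods in [8, 9] start from a given set of equations, and [10] describes how clamping breaks the linear conservation laws of a known reaction network. Sontag [11] bounds the number of experiments for analytic systems with finitely many parameters. Three ingredients of our proof have antecedents elsewhere. First integrals constrain a vector field linearly, as in the inverse problem for differential equations [12]. We use orbits of families of vector fields in the sense of [13]. The dimension count resembles the "knows what it knows" algorithm for linear functions [14].

### 1.1 PRELIMINARIES

#### 1.1.1 Dynamical systems and interventions

Let $V=\{1,\dots,n\}$ and let $\mathcal X\subseteq\mathbb R^n$ be a product of open intervals. A *system* is a differential equation $\dot z=f(z)$ on $\mathcal X$ with $f$ of class $C^1$. Its rate parameters are fixed and unknown. *Analytic* always means real-analytic.

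For a *target* $I\subseteq V$ and a vector field $v$, let $v^I$ be $v$ with its components in $I$ replaced by zero. As in [1, 3], the intervention $\mathrm{do}(I,\xi)$ holds the variables in $I$ at the value $\xi$ for all time. The intervened system is $\dot z=f^I(z)$ on the *slice* $\mathcal X_\xi=\{z\in\mathcal X:z_I=\xi\}$. We call the variables in $I$ *clamped* and the others *free*.

The *equilibrium map* $r_I:\mathcal X\to\mathcal X\cup\{\bot\}$ sends $z$ to the limit of the trajectory of $f^I$ that starts at $z$. We put $r_I(z)=\bot$ if this trajectory does not exist for all $t\ge0$ or has no limit in $\mathcal X$. The map $r_I$ is constant along trajectories of $f^I$. Its values other than $\bot$ form the set of fixed points

$$Z_I=\{z:f^I(z)=0\}=\{z:r_I(z)=z\}.$$

#### 1.1.2 Generalized structural causal models and experiments

A GSCM consists of constraints, each of which is active under a specified set of targets. The GSCM of a system in [1, Theorem 2] has one constraint for each $I$. It requires the endogenous variables to equal $r_I$, evaluated at the intervention values and the exogenous initial conditions. Learning this GSCM therefore means learning the maps $r_I$.

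**Definition 1.** *(Experiments)* The *experiment* with target $I$ returns the map $r_I$. A *design* is a set of targets. It is chosen *adaptively* if each target may depend on the results of earlier experiments.

Thus all variables are observed, and the intervention values and initial conditions are varied within an experiment. No transient is observed. As in [5, 6], we count experimental settings and ignore sampling error. "Almost all intervention values" refers to Lebesgue measure. For $I=\emptyset$ the single empty value has measure one.

## 2 TAME DYNAMICAL SYSTEMS

In this section we introduce the class of systems that we study. It allows for continua of equilibria and for trajectories that do not converge.

**Definition 2.** *(Tameness)* A system is *tame* if for every intervention $\mathrm{do}(I,\xi)$ the following hold, in the topology of the slice $\mathcal X_\xi$:

- **(T1)** The set $\Omega=\{z\in\mathcal X_\xi:r_I(z)\ne\bot\}$ is open, and $r_I$ is continuous on $\Omega$.
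- **(T2)** For each fixed point $z^*\in\mathcal X_\xi$, the *basin* $r_I^{-1}(z^*)$ is closed.

It is *strongly tame* if every $r_I$ is a continuous map from $\mathcal X$ to $\mathcal X$.

Systems that are structurally semistable in the sense of [2], with respect to whole slices, are tame. In such a system a slice either has no fixed point, or all its trajectories converge to Lyapunov stable fixed points. In the second case, Lyapunov stability and continuous dependence on initial conditions make $r_I$ continuous on the slice.

**Example 1.** The basic enzyme reaction of [1] is the following system on the positive orthant:

$$\begin{aligned}
\dot S&=k_0-k_1SE+k_{-1}C, & \dot E&=-k_1SE+(k_{-1}+k_2)C,\\
\dot C&=k_1SE-(k_{-1}+k_2)C, & \dot P&=k_2C-k_3P.
\end{aligned}$$

Its equilibria are computed in [1, Supplement A]. For $I\subseteq\{S,P\}$ the basins are level sets of $C+E$. If moreover $S$ is free, convergence requires $C+E>k_0/k_2$. For $I=\{C\}$ and $I=\{C,P\}$ there is no fixed point unless $C$ is held at $k_0/k_2$, and then the basins are level sets of $S-E$. All other interventions have a globally attracting fixed point. The system is therefore tame.

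In the next example the constant of motion changes with the target. Here and in Section 4, the variables are $z=(x,y)\in\mathbb R^c\times\mathbb R^k$ with $c\ge2$ and $k\ge0$, and we write

$$u=\frac1c\sum_jx_j,\qquad w=x_1-x_2,\qquad\sigma=\sum_iy_i.$$

**Example 2.** For small $\varepsilon>0$, consider

$$\dot x_j=u-x_j+\varepsilon w\sigma,\qquad \dot y_i=-y_i-2\sum_{l>i}y_l, \tag{1}$$

on the box $|x_j|<1$, $|y_i|<4^{-i}$. Lemma 4 below shows that this system is strongly tame.

Suppose that no $x_j$ is clamped, so that $\dot w=-w$ and $\dot u=\varepsilon w\sigma$. Let $m$ be the first index for which $y_m$ is free. If there is none, put $m=k+1$ and $y_{k+1}=0$. The time derivative of $w(y_1+\dots+y_{m-1}+y_m/2)$ is $-w\sigma$. Hence

$$h_m=u+\varepsilon w\left(y_1+\dots+y_{m-1}+\tfrac12y_m\right) \tag{2}$$

is conserved, and every $x_j$ converges to its value. The variable $y_k$ influences this value only when all of $y_1,\dots,y_{k-1}$ are clamped.

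## 3 LEARNING FROM EXPERIMENTS

In this section $f$ is tame and analytic. We first give a rule that predicts equilibria from data. We then bound the number of experiments that it needs.

### 3.1 A PREDICTION RULE

We call the $n$ targets $V\setminus\{j\}$ *basic*, and assume in this section that every design contains them. The basic experiments determine all fixed points, because

$$Z_I=\bigcap_{j\notin I}\{z:r_{V\setminus\{j\}}(z)=z\}. \tag{3}$$

They need not tell us which fixed point is reached. For that, we collect the directions of motion that the data allow.

**Definition 3.** *(Compatible fields)* For a design $\mathcal F$, let $M_{\mathcal F}$ be the set of analytic vector fields $v$ on $\mathcal X$ such that, for each $I\in\mathcal F$, the map $r_I$ is constant along every trajectory of $v^I$. The *rank* of the design is

$$\operatorname{rk}\mathcal F=\max_{z\in\mathcal X}\ \dim\operatorname{span}\{v(z):v\in M_{\mathcal F}\}.$$

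Note that $f\in M_{\mathcal F}$, and that $M_{\mathcal F}$ and the rank cannot grow when targets are added.

**Definition 4.** *(Resolved interventions)* Fix a design $\mathcal F$, and let $I$ be any target. The *orbit* $O_I(z)$ is the set of points that can be reached from $z$ by following finitely many trajectories of fields $v^I$ with $v\in M_{\mathcal F}$, forward or backward in time. The set of *candidate equilibria* is

$$\Gamma_I(z)=\overline{O_I(z)}\cap Z_I,$$

where the closure is taken in $\mathcal X$. The intervention $\mathrm{do}(I,\xi)$ is *resolved* by $\mathcal F$ if $\Gamma_I(z)$ has at most one element for every $z\in\mathcal X_\xi$. The target $I$ is *resolved* if $\mathrm{do}(I,\xi)$ is resolved for almost all $\xi$.

Each orbit is a path-connected subset of a slice. By (3), the candidate sets depend on $f$ only through the experiments in $\mathcal F$. They can only shrink as the design grows, so a resolved target stays resolved.

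Lemma 1 shows that the candidate set predicts both convergence and the equilibrium.

**Lemma 1.** *Let $\mathrm{do}(I,\xi)$ be resolved and let $z\in\mathcal X_\xi$. Then $r_I(z)=z^*$ if $\Gamma_I(z)=\{z^*\}$, and $r_I(z)=\bot$ if $\Gamma_I(z)=\emptyset$.*

*Proof.* Write $O=O_I(z)$. If $z'\in O\cap\Omega$, the trajectory of $f^I$ from $z'$ stays in $O$, so $r_I(z')\in\Gamma_I(z)$. This settles the case $\Gamma_I(z)=\emptyset$.

If $\Gamma_I(z)=\{z^*\}$, it shows that $O\cap\Omega=O\cap r_I^{-1}(z^*)$. This set is open in $O$ by (T1) and closed in $O$ by (T2). It is nonempty, because $\Omega$ is a neighborhood of $z^*\in\overline O$ in the slice. Since $O$ is connected, it is all of $O$. In particular $r_I(z)=z^*$. □

### 3.2 THE NUMBER OF EXPERIMENTS

Equilibrium maps need not be differentiable. We therefore use the following standard consequence of operator splitting.

**Lemma 2.** *Let $W$ be an open subset of a Euclidean space. Let $h$ be a continuous map on $W$ that is constant along the trajectories of analytic fields $v_1,\dots,v_d$ on $W$. If $\alpha_1,\dots,\alpha_d$ are analytic functions on $W$, then $h$ is constant along the trajectories of $v=\sum_l\alpha_lv_l$.*

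*Proof.* Let $\phi^l_t$ be the flow of $v_l$, and put

$$\Psi_\delta(z)=\phi^d_{\delta\alpha_d(z)}\circ\dots\circ\phi^1_{\delta\alpha_1(z)}(z).$$

Then $h\circ\Psi_\delta=h$, and $\Psi_\delta(z)=z+\delta v(z)+O(\delta^2)$ locally uniformly in $z$. By the convergence of Euler's method, for small $|t|$ the $N$-th iterate of $\Psi_{t/N}$ at $z$ tends to the time-$t$ flow of $v$ at $z$. Since $h$ is continuous, it is locally constant along each trajectory of $v$, and hence constant. □

The next lemma is the key step. Any experiment that cannot yet be predicted lowers the rank.

**Lemma 3.** *If the target $I$ is not resolved by $\mathcal F$, then $\operatorname{rk}(\mathcal F\cup\{I\})<\operatorname{rk}\mathcal F$.*

*Proof.* Suppose that both ranks equal $d$. We show that $I$ is resolved by $\mathcal F$. If $d=0$, all orbits are points and we are done.

Otherwise, choose $v_1,\dots,v_d\in M_{\mathcal F\cup\{I\}}$ that are linearly independent at some point $z^0$. Their Gram determinant $\Delta$ is analytic on $\mathcal X$. Since $\operatorname{rk}\mathcal F=d$, every $v\in M_{\mathcal F}$ can be written as

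$$v=\sum_{l=1}^d\alpha_lv_l\qquad\text{on }\{\Delta\neq0\}. \tag{4}$$

The coefficients $\alpha_l$ are analytic there by Cramer's rule.

The analytic function $\xi\mapsto\Delta(\xi,z^0_{V\setminus I})$ is not identically zero, so it is nonzero for almost all $\xi$. Fix such a $\xi$. Then $U=\{z\in\mathcal X_\xi:\Delta(z)\neq0\}$ is open and dense in the slice. Let $v\in M_{\mathcal F}$, and let $\phi_t$ be the flow of $v^I$ on the slice.

*Step 1: $r_I$ is constant on every compact arc $\{\phi_t(z):0\le t\le T\}$ that lies in $\Omega$.* First let $z\in U$. The function $t\mapsto\Delta(\phi_t(z))$ is analytic and nonzero at $t=0$, so it has finitely many zeros in $[0,T]$. Between these zeros the arc lies in $U\cap\Omega$. There $v^I=\sum_l\alpha_lv_l^I$ by (4), and $r_I$ is continuous and constant along the trajectories of each $v_l^I$. By Lemma 2, $r_I$ is constant on the arc between the zeros. By continuity it is constant on the whole arc.

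For general $z$, choose points of $U$ that converge to $z$. Since $\Omega$ is open, their arcs eventually lie in $\Omega$. The claim follows by passing to the limit.

*Step 2: a trajectory of $v^I$ that meets a basin stays in it.* The set of times at which it lies in the basin is open, by Step 1 and the openness of $\Omega$. It is closed by (T2). Hence it is the whole interval of existence.

*Step 3: the intervention is resolved.* By Step 2, every orbit that meets $\Omega$ lies in a single basin. Let $z\in\mathcal X_\xi$, and suppose that $\Gamma_I(z)$ is nonempty. Since $\Omega$ is a neighborhood of every fixed point in the slice, $O_I(z)$ meets $\Omega$. So it lies in one basin $r_I^{-1}(z^*)$, and by (T2) so does its closure. The only fixed point in this basin is $z^*$. Hence $\Gamma_I(z)=\{z^*\}$. □

We can now state the main result.

**Theorem 1.** *Let $f$ be a tame analytic system with $n$ variables. Perform the $n$ basic experiments. Then, as long as some target is unresolved, perform the experiment for any such target.*

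- *This procedure stops after at most $2n-1$ experiments in total.*
- *For every target $I$ and almost every value $\xi$, the rule in Lemma 1 then gives $r_I(z)$ for all $z\in\mathcal X_\xi$.*
- *If $f$ is known to be strongly tame, all maps $r_I$ are determined everywhere.*

*Proof.* If $f\equiv0$, the basic experiments give $M_{\mathcal F}=\{0\}$ and all targets are resolved. Otherwise the rank always lies between $1$ and $n$, because $f\in M_{\mathcal F}$. By Lemma 3, every experiment after the basic ones lowers it, so there are at most $n-1$ of them.

When the procedure stops, all targets are resolved and Lemma 1 applies. In the strongly tame case each $r_I$ is continuous and known on a dense set. □

**Remark 1.** If every intervened system has a unique, globally attracting fixed point, the procedure stops after the basic experiments. This is the setting of [3]. Equilibria then carry no information about the relative speeds of the variables.

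Example 2 with $c=2$ is the opposite extreme. The targets $\{y_1,\dots,y_{m-1}\}$, for $m=1,\dots,k+1$, force a compatible field to conserve each $h_m$ under the corresponding target. Where $w\neq0$, these are $n-1$ independent linear conditions on $v(z)$, so $v(z)$ is parallel to $f(z)$. In this system, equilibrium data reveal the relative speeds of all variables.

### 3.3 RANDOM DESIGNS AND REACTION NETWORKS

The procedure in Theorem 1 has to search for unresolved targets. This can be avoided if we only want to predict most targets. The proof is a leave-one-out argument as in [15].

**Corollary 1.** *Let $f$ be tame and analytic, and let $\pi$ be any distribution on targets. Draw $m+1$ targets independently from $\pi$. The probability that the last one is not resolved by the basic targets and the first $m$ draws is at most $(n-1)/(m+1)$.*

*Proof.* Call a draw *essential* if it is not resolved by the basic targets and the other $m$ draws. An essential draw is also unresolved by the basic targets and the earlier draws, so it lowers the rank when the draws are added in order. As in Theorem 1, at most $n-1$ draws can do so. By exchangeability, all draws have the same probability of being essential. □

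The enzyme reaction has special behavior at the single value $C=k_0/k_2$. Such values can be covered when the system belongs to a known finite-dimensional space. An example is the span of the mass-action terms of $R$ candidate reactions.

**Corollary 2.** *Suppose that a tame system is known to lie in a real vector space $\mathcal L$ of analytic vector fields with $1\le\dim\mathcal L\le R$. Then $n+R-1$ adaptively chosen experiments determine all maps $r_I$ everywhere.*

*Proof.* Replace $M_{\mathcal F}$ by $M_{\mathcal F}\cap\mathcal L$, and the rank by the dimension of its real linear span. Call a target resolved only if all its interventions are. Lemma 1 is unchanged. In Lemma 3, choose $v_1,\dots,v_d\in M_{\mathcal F\cup\{I\}}\cap\mathcal L$ to be a basis of this span. Then (4) holds on all of $\mathcal X$ with constant coefficients, so the proof applies to every $\xi$ with $U=\mathcal X_\xi$. The count in Theorem 1 gives at most $R-1$ further experiments. □

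**Example 3.** For the enzyme reaction, take the four basic targets and $\emptyset$. The experiment $\emptyset$ shows that every compatible field satisfies $v_C+v_E=0$ on an open set, and hence everywhere. By Example 1, all sixteen targets are then resolved.

The only interventions that are not yet accounted for hold $C$ at $k_0/k_2$ and leave $S$ and $E$ free. The experiment $\{C\}$ adds the condition $v_S=v_E$ on this hyperplane, which resolves them as well. These six experiments correspond to the six causal constraints derived in [1]. Here we did not need to know the reaction scheme or the rate laws.

## 4 LOWER BOUNDS

In this section we show what Theorem 1 requires. Designs no longer have to contain the basic targets.

We say that two systems *agree* on a target if their equilibrium maps for it are equal. If two systems agree on all experiments performed, a deterministic procedure cannot distinguish them, even if it is adaptive. When two strongly tame systems disagree, they do so on an open set, and hence for a non-null set of intervention values.

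### 4.1 A FAMILY OF TEST SYSTEMS

Most of our constructions have the form

$$\dot x_j=u-x_j+\varepsilon w\varphi(y),\qquad\dot y=Ay+Lx, \tag{5}$$

on a box $|x_j|<1$, $|y_i|<b_i$. Here $\varphi$ is smooth, $A$ is upper triangular with diagonal entries $-1$, and $Lx=0$ whenever $x_1=\dots=x_c$. We also require

$$b_i>\sum_{l>i}|A_{il}|\,b_l+\max_{x\in[-1,1]^c}|(Lx)_i|\qquad\text{for all }i. \tag{6}$$

Example 2 is of this form. Rescaling the coordinates turns any such box into $(-1,1)^n$ and commutes with interventions.

**Lemma 4.** *Let $f^0$ be the system (5) with $\varepsilon=0$. There is an $\eta>0$ with the following property. Let $q$ be a vector field with $C^1$ norm at most $\eta$ on the closed box, whose $x$-components vanish whenever $x_1=\dots=x_c$. Then $f^0+q$ is strongly tame, and it has exactly one fixed point under each intervention that clamps some $x_j$.*

The proof is in Supplement A. Below we take $\varepsilon>0$, and then $\delta>0$, small enough for Lemma 4 to apply and for factors of the form $1+O(\delta)$ to be positive on the box.

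**Lemma 5.** *Let $f$ be of the form (5). Suppose that Lemma 4 applies to $f$ and to $g$, and that they have the same fixed points for the target $I$.*

- *If $I$ contains some $x_j$, then $f$ and $g$ agree on $I$.*
- *Otherwise, let $h$ be a $C^1$ constant of motion of $f^I$ that equals $u$ when $w=0$. Then $f$ and $g$ agree on $I$ if and only if $h$ is conserved by $g^I$.*

*Proof.* The first claim follows from the uniqueness in Lemma 4.

For the second, all differences $x_j-x_l$ tend to zero under $f^I$. So each $x_j$ tends to the value of $h$, and the limit of $y$ depends only on the intervention values. Hence $r_I^f$ and $h$ have the same level sets in each slice.

If $r_I^f=r_I^g$, it follows that $g^I$ conserves $h$. Conversely, if $g^I$ conserves $h$, then it conserves $r_I^f$. By continuity, $r_I^f(z)=r_I^f(r_I^g(z))=r_I^g(z)$, since $r_I^g(z)$ is also a fixed point of $f^I$. □

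### 4.2 FIXED DESIGNS

Theorem 2 shows that no nontrivial target can be left out in advance.

**Theorem 2.** *For every $n$ and every target $I\neq V$, there are two strongly tame polynomial systems on $(-1,1)^n$ that disagree on $I$ and agree on all other targets. They can be taken quadratic if $|I|\le n-3$. Hence a fixed design that determines the GSCM of all tame analytic systems contains all $2^n-1$ targets other than $V$.*

*Proof.* We distinguish three cases, relabeling the variables as needed.

*At least three free variables.* Let $f$ be the system (1) with $k=|I|+1$ and $c=n-k\geq2$, and let $I=\{y_1,\dots,y_{k-1}\}$. Obtain $g$ by replacing the last equation with $\dot y_k=-(1+\delta)y_k$. The fixed points are unchanged for every target.

By Lemma 5, we only need to consider targets that clamp no $x_j$, and check whether $h_m$ in (2) is still conserved. It is for $m<k$, since $h_m$ does not involve $y_k$. It is for $m=k+1$, since $y_k$ is then clamped. For $m=k$ its derivative is $-\varepsilon\delta wy_k/2\not\equiv0$. The only such target with $m=k$ is $I$.

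*Two free variables.* Let $f$ be (1) with $c=2$ and $k=n-2$, and let $I$ consist of all $y_i$. Put

$$g=f+\delta\beta\cdot(\varepsilon w,\varepsilon w;\,-2,\dots,-2),\qquad\beta=\prod_if_{y_i}.$$

The $x$-components of both systems are $w$ times a nonvanishing function. Each $g_{y_i}$ is $f_{y_i}$ times $1+O(\delta)$. So the fixed points are unchanged.

The derivative of $h_m$ under the intervened $g$ is $\delta\beta(\varepsilon w-\varepsilon w)=0$ for $m\le k$. It is $\delta\beta\varepsilon w\not\equiv0$ for $m=k+1$. Now apply Lemma 5.

*One free variable $z_j$.* Let $f(z)=-z$, and obtain $g$ by adding $\frac12\prod_{l\ne j}z_l$ to the $j$-th component. If $z_j$ is clamped, the systems coincide. If any other variable is free, the added term tends to zero and the equilibria coincide. For the target $V\setminus\{j\}$, the limits of $z_j$ are $0$ and $\frac12\prod_{l\ne j}z_l$. All equilibrium maps are continuous. □

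### 4.3 ADAPTIVE DESIGNS

Dependence on initial conditions can almost double the $n$ experiments that suffice in the setting of [3].

**Theorem 3.** *For every $n\ge3$ there is a strongly tame system $f$ of degree at most two with the following property. For every design with at most $2n-3$ targets, some strongly tame polynomial system agrees with $f$ on the design but not on all targets.*

*Proof.* Take $c=3$, $k=n-3$ and $s=u-x_3$. Let $f$ be

$$\dot x_j=u-x_j+\varepsilon w\sigma,\qquad\dot y_i=s-y_i,$$

with $b_i=2$. Since $|s|\le4/3$, condition (6) holds.

Suppose that no $x_j$ is clamped, and let $K$ index the free $y_i$. Then $\dot w=-w$, $\dot s=-s$ and $\dot u=\varepsilon w\sigma$. For $i\in K$ the derivative of $w(y_i/2+s/4)$ is $-wy_i$. So

$$h_K=u+\varepsilon w\Big(\sum_{i\notin K}y_i+\sum_{i\in K}\big(\tfrac12y_i+\tfrac14s\big)\Big)$$

is conserved. Call a design *sufficient* if every strongly tame polynomial system that agrees with $f$ on it agrees with $f$ on all targets.

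*A sufficient design contains all $n$ basic targets.* The constant field $e=(1,1,-2;-1,\dots,-1)$ leaves $u$ and $w$ unchanged and increases $s$ at rate $2$. So it conserves each $h_K$ under the corresponding target. For $j\in V$ put

$$g=f+\delta\beta_je,\qquad\beta_j=\prod_{l\ne j}f_l.$$

Lemma 4 applies, because $\beta_j$ has a factor that vanishes when $x_1=x_2=x_3$.

For $l\neq j$, the functions $g_l$ and $f_l$ have the same zeros, and $g=f$ at these zeros. Hence the fixed points are unchanged for every target that leaves some $l\ne j$ free. By Lemma 5, the systems agree on all targets other than $V\setminus\{j\}$.

The linear parts of $f_1,\dots,f_n$ at the origin are nonzero and pairwise non-proportional. So the hypersurface $f_j=0$ contains a point at which $\beta_j\ne0$. At this point $g_j\neq0$, and the systems disagree on $V\setminus\{j\}$.

*A sufficient design contains at least $k+1$ targets that clamp no $x_j$.* Suppose that it contains at most $k$. Then there is a nonzero $a\in\mathbb R^{k+1}$ such that $a_0+\sum_{i\in K}a_i=0$ for each of the corresponding sets $K$. Put

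$$g=f+\delta\beta\cdot(\varepsilon wa_0,\varepsilon wa_0,\varepsilon wa_0;\,2a_1,\dots,2a_k),\qquad\beta=\prod_{l\in V}f_l.$$

All fixed points are unchanged. The derivative of $h_K$ under the intervened $g$ is

$$\delta\beta\varepsilon w\Big(a_0+\sum_{i\in K}a_i\Big).$$

By Lemma 5, $g$ agrees with $f$ on the design. Since $a\ne0$, the bracket is nonzero for some $K$ with $|K|\le1$, and the systems disagree on that target.

These $k+1=n-2$ targets leave at least three variables free, so they are not basic. A sufficient design therefore has at least $2n-2$ targets. □

### 4.4 WHAT ABOUT OTHER SYSTEMS?

Theorem 1 assumes analyticity and tameness, and it excludes a null set of intervention values. None of these restrictions can simply be removed.

Call a target *indispensable* for $f$ within a class of systems if some member of the class disagrees with $f$ on this target and on no other. A procedure that recovers all equilibrium maps throughout the class must perform every such experiment when the true system is $f$.

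**Theorem 4.** *Let $n\ge3$.*

- *(a) Within the class of strongly tame $C^\infty$ systems, some system has at least $2^{n-2}-1$ indispensable targets.*
- *(b) Within the class of analytic systems whose trajectories all converge under all interventions, some bistable cubic system has at least $2^{n-1}-1$ indispensable targets.*
- *(c) Within the class of tame polynomial systems, some cubic system has at least $2^{n-1}-2$ indispensable targets.*

*In (a) and (b), the disagreements occur for a non-null set of intervention values. In (c), they occur on a hyperplane of values.*

The proof is in Supplement B.

## 5 CONCLUSION

We have shown that the GSCM of a tame analytic system has almost as much predictive power as an SCM. Up to null sets of intervention values, its $2^n$ constraints are determined by the zero sets of the $n$ equations of motion and at most $n-1$ further experiments. The difference from the SCM setting is that these further experiments depend on the system. They can be found adaptively or sampled at random for approximate coverage, but no proper subset of the nontrivial targets works for all systems.

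Our results concern identifiability from exact equilibrium maps with all variables observed. We have not bounded the number of noisy samples needed within an experiment, and we give no algorithm for deciding whether a target is resolved. Both are natural subjects for future work. For $n\ge3$, we also leave open whether the worst case is $2n-2$ or $2n-1$.

# Supplementary Material

## A Convergence of the test systems

In this section we prove Lemma 4. Let $g=f^0+q$ and $\tilde x=x-u\mathbf 1$. Implied constants depend only on $f^0$ and the box. The $x$-components of $q$ vanish at $(u\mathbf 1,y)$, so they are $O(\eta|\tilde x|)$ by the mean value theorem.

**Invariance.** If $x_j$ is a largest $x$-coordinate, then

$$u-x_j\le-\frac1c\Big(\max_lx_l-\min_lx_l\Big).$$

For small $\eta$ this term dominates the perturbation. So $\max_lx_l$ cannot increase under any intervention, and likewise $\min_lx_l$ cannot decrease. By (6), for small $\eta$ the component $g_{y_i}$ points strictly inward whenever $|y_i|$ is close to $b_i$. Hence every trajectory stays in a compact subset of the open box.

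It now suffices to bound the velocity by $Ce^{-\gamma t}$, with constants $C,\gamma>0$ that do not depend on the initial state or the intervention values. Then trajectories converge uniformly, and their limit is a continuous function of $z\in\mathcal X$.

**Some $x_j$ is clamped.** Let $c'<c$ be the number of free $x$-variables. Let $B$ be the principal submatrix of the Jacobian of $f^0$ on all free variables. It is block triangular, and its eigenvalues belong to $\{-1,\,-1+c'/c\}$, so they are negative.

The velocity $p$ of the free variables satisfies $\dot p=(B+O(\eta))p$. A quadratic Lyapunov function for $B$ gives the exponential bound for small $\eta$. Moreover, $B$ is invertible and slices are convex, so for small $\eta$ the map $g^I$ is injective on each slice. Hence the fixed point is unique.

**No $x_j$ is clamped.** Now $\dot{\tilde x}=-\tilde x+O(\eta|\tilde x|)$. So $\tilde x$ decays exponentially, and so does $\dot x=O(|\tilde x|)$. The velocity $p$ of the free $y$-variables satisfies

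$$\dot p=(B'+O(\eta))p+O(|\dot x|),$$

where $B'$ is a principal submatrix of $A$. All eigenvalues of $B'$ equal $-1$, so $p$ decays exponentially as well.

There are finitely many targets, so one $\eta$ works for all of them. □

## B Systems with exponentially many indispensable targets

In this section we prove Theorem 4. In all three constructions the reference system $f$ has $\dot y=-y$. When $K$ indexes the free $y$-variables, we write $y^K(t)$ for the resulting trajectory. It multiplies the coordinates in $K$ by $e^{-t}$ and fixes the others. The *target of $K$* clamps exactly the $y_i$ with $i\notin K$.

### B.1 A smooth system

Let $f$ be (5) with $c=2$, $k=n-2$, $A=-\mathrm{Id}$, $L=0$ and $b_i=7$. Let $\varphi$ be smooth, positive on $(1,2)^k$, and zero elsewhere. Put

$$\psi_K(y)=\int_0^\infty e^{-t}\varphi(y^K(t))\,dt.$$

The derivative of $\psi_K$ along $y^K$ is $\psi_K-\varphi$. So $h_K=u+\varepsilon w\psi_K(y)$ is conserved under the target of $K$.

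Fix $K\ne\emptyset$. Let $U_K$ be the box on which $y_i\in(5,6)$ for $i\in K$ and $y_i\in(1,2)$ otherwise. On $U_K$ we have $\varphi=0$. We also have $\psi_K>0$ there, as we see by taking $e^{-t}=1/4$. For $K'\neq K$ we have $\psi_{K'}=0$ on $U_K$:

- If $j\in K\setminus K'$, then $y_j$ stays above $5$.
- Otherwise, take $j\in K$ and $i\in K'\setminus K$. The ratio $y_j/y_i$ stays above $5/2$, whereas it is below $2$ on $(1,2)^k$.

Let $\chi$ be smooth, positive on $U_K$, and zero elsewhere. Obtain $g$ from $f$ by setting $\dot y=-(1-\delta\chi(y))y$. All fixed points are unchanged. Under the target of $K'$, the derivative of $h_{K'}$ along $g$ is $-\varepsilon\delta w\chi\psi_{K'}$. This vanishes identically if and only if $K'\ne K$.

By Lemmas 4 and 5, the target of $K$ is indispensable. There are $2^{n-2}-1$ nonempty sets $K$. This proves (a). □

### B.2 A bistable system

Here $x$ is a single variable and $k=n-1$. On the box $|x|<2$, $|y_i|<1/(2k)$, consider

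$$\dot x=a(x,y)(1-x^2)(x-\sigma),\qquad\dot y=-y, \tag{7}$$

where $a$ is analytic with values in $[2/3,4/3]$. Let $f$ be the case $a=1$. All these systems converge and agree on targets that clamp $x$.

**Thresholds.** Under the target of $K$, the sum $\sigma$ converges to some $\sigma_\infty\in(-\frac12,\frac12)$. If $x(t)$ does not converge to $\sigma_\infty$, there are a $\rho>0$ and arbitrarily late times at which $|x-\sigma_\infty|>2\rho$. Once $|\sigma-\sigma_\infty|<\rho$ holds permanently, the sign of (7) drives $x$ from such a point to $1$ or to $-1$. So every trajectory converges.

For fixed initial $y$, the sets of initial $x$ with limit $1$ and with limit $-1$ are open and nonempty. Hence some initial $x$ has limit $\sigma_\infty$. There is only one. Indeed, the right-hand side of (7) is strictly increasing in $x$ near the limit point, so two solutions converging there would eventually move apart.

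Solutions with the same $y$ stay ordered. The equilibrium map is therefore determined by this *threshold*, which lies in $(-1,1)$. We write $\tau_K(y)$ for the threshold of $f$. Its graph is invariant under the intervened $f$, and $\tau_\emptyset=\sigma$.

**Analyticity.** For $f$, the substitution $x=\tanh\zeta$ identifies the threshold solution with the unique bounded solution on $[0,\infty)$ of

$$\dot\zeta-\tanh\zeta+\sigma(y^K(t))=0.$$

The left-hand side is an analytic function of $(\zeta,y)$, from $C^1_b\times\mathbb R^k$ to $C_b$. Here $C_b$ is the space of bounded continuous functions, and $C_b^1$ also requires a bounded continuous derivative.

Its derivative with respect to $\zeta$ is $\omega\mapsto\dot\omega-\mu\omega$, where $\mu=\operatorname{sech}^2\zeta$ is bounded away from zero. This operator has the bounded inverse

$$F\longmapsto\Big(t\mapsto-\int_t^\infty e^{-\int_t^{t'}\mu}\,F(t')\,dt'\Big).$$

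By the analytic implicit function theorem, $\tau_K$ is analytic. Linearizing at the origin gives $\partial_i\tau_K(0)=\frac12$ for $i\in K$ and $\partial_i\tau_K(0)=1$ otherwise. So the $2^k$ functions $\tau_K$ are distinct, and they take pairwise distinct values at almost every $y$.

**Moving one threshold.** Fix $K\ne\emptyset$, and let $g$ be (7) with

$$a=1+3^{-2^k}\prod_{K'\ne K}\big(x-\tau_{K'}(y)\big).$$

Each factor has absolute value below $3$, so $|a-1|\le1/3$. For $K'\ne K$ we have $a=1$ on the graph of $\tau_{K'}$. The threshold solutions of $f$ are then also solutions of $g$, and the systems agree on the target of $K'$.

On the graph of $\tau_K$, for almost every $y$, we have $a\ne1$ and $x\neq\sigma$. At such a point the two intervened fields differ by a nonzero vector in the $x$-direction. The field of $f$ is tangent to the graph, so the field of $g$ is not. Within that slice, the graph therefore cannot be the threshold set of $g$, which is invariant.

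By Fubini's theorem, the equilibrium maps differ on almost every slice. There are $2^{n-1}-1$ nonempty sets $K$. This proves (b). □

### B.3 Exceptional intervention values

Again $x$ is a single variable and $k=n-1$. On $\mathbb R^n$ consider

$$\dot x=-a(y)(\sigma-1)^2x,\qquad\dot y=-y,$$

where $a\ge1$ is a polynomial. Let $f$ be the case $a=1$. All these systems agree on targets that clamp $x$.

Put $\theta_K(y)=\sum_{i\notin K}y_i-1$, which is constant on each slice for the target of $K$. If $\theta_K\neq0$, then $x$ tends to $0$. If $\theta_K=0$, then $\sigma-1$ decays exponentially and $x$ tends to

$$x(0)\exp\Big(-\int_0^\infty a(y^K(t))\,\big(\sigma(y^K(t))-1\big)^2\,dt\Big). \tag{8}$$

In both cases the limit is continuous on the slice, so all these systems are tame.

Fix a nonempty proper subset $K$ of the $y$-indices, and let $g$ be the system with

$$a=1+\prod_{K'\ne K}\theta_{K'}^2.$$

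For $K'\ne K$ we have $a=1$ wherever $\theta_{K'}=0$. So $f$ and $g$ agree on the target of $K'$.

Now choose $y$ on the hyperplane $\theta_K=0$ such that all other $\theta_{K'}(y)$ are nonzero. This includes $\theta_\emptyset=\sigma-1$. The integrand in (8) is at least as large for $g$ as for $f$, and strictly larger at $t=0$. The limits therefore differ whenever $x(0)\neq0$.

There are $2^{n-1}-2$ such sets $K$. This proves (c). □
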